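# Online Caching with Bounded Regret for Almost Every Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic caching policies for a bipartite network of $J$ caches of size $C$ have regret $O(\sqrt{JC\,E_T})$, where $E_T$ is the total squared prediction error. This bound grows as $\sqrt T$ whenever a constant fraction of the predictions is wrong. We give a polynomial-time policy that meets it on every sample path, with a smaller constant. Moreover, if the predictions are a noisy observation of adversarial requests through *any invertible confusion matrix*, the expected regret of the policy is bounded independently of $T$. The policy is not told the matrix, and the predictor need never be correct. More generally, for every network and every polyhedral family of predictors, we prove that the minimax regret is either bounded or $\Theta(\sqrt T)$, and we give the exact criterion. When the family is known and has constant accuracy, our bound is also independent of the library size.

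## I. Introduction

**Motivation.** Without predictions, the regret of online caching against the best static configuration is of order $\sqrt T$ [4], [5]. Mhaisen, Iosifidis and Leith [1] proposed using the output of a recommender as a prediction $\tilde c_t$ of the next utility gradient $c_t$. Their main theorem states that, on a bipartite network,
$$R_T\le 2\sqrt{2(1+JC)}\,\sqrt{E_T},\qquad E_T=\sum_{t=1}^T\|c_t-\tilde c_t\|^2. \tag{1}$$
The journal version [2] states the constant $2\sqrt{1+JC}$. For a single cache, [3] proves a lower bound of order $\sqrt{CE_T}$.

A recommender that is right in a tenth of the slots has $E_T=\Theta(T)$, so (1) gives it the same rate as having no recommender. However, the lower bound of [3] uses predictions that are independent of the requests. It leaves open what can be achieved with a predictor that is often wrong but still carries information.

Several works use side information to beat the $\sqrt T$ rate. Hints correlated with the gradient give logarithmic regret on curved domains, but not on general polytopes [6]. Bhaskara et al. [7] obtain horizon-independent regret from an oracle that compares two actions. Di Gregorio et al. [8] allow noisy comparisons. Both works assume that comparisons are available, and their bounds grow with the dimension, which here is at least the library size. Jia et al. [9] study expert advice with a side channel. Randomly correct predictions have also been studied for the competitive ratio of paging [10], [11].

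**Contributions.** Regret accumulates when two cache configurations are nearly tied. We show that the rate is determined by whether the predictor helps at such ties.

- We design a policy that satisfies (1) on every sample path and has bounded expected regret for every *decisive* predictor, without knowing that predictor (Theorem 1). Every invertible confusion matrix is decisive on every network (Proposition 1).
- If the policy is given a family of predictors with margin $\gamma$ and accuracy $\rho$, its regret on bounded-degree networks is $O(JC\ln(e/\rho)/\gamma)$. This expression is tight in the worst case (Theorem 3).
- We characterize exactly when bounded regret is possible (Theorem 2). Our policy has bounded regret for a predictor whenever any policy does on a neighbourhood of that predictor.

Comparing two Laplace-perturbed leaders is an idea of [7], building on [12]. We replace the comparison by a response obtained from the minimax theorem, in the spirit of [13]. We remove the dependence on the library through an admission rule and a reserve price for unused storage. Our regularization is tuned as in [14], [15], and Theorem 2 is analogous to the classification of partial-monitoring games [16].

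## II. System Model and Problem Statement

### A. Model Preliminaries

**Network.** We use the model of [1], with $N$ unit-size files, $I$ locations and $J$ caches. Location $i$ reaches cache $j$ if $\ell_{ij}=1$, and each location reaches at most $d$ caches. Cache $j$ has capacity $C_j$, and $C=\max_jC_j\ge1$. The utilities $w_{nij}$ are fixed, known and scaled to lie in $[0,1]$. We assume that some $\ell_{ij}w_{nij}$ is positive.

**Requests.** Slot $t$ brings one request $r_t\in\mathcal R=[N]\times[I]$. An adversary may choose it using the entire past.

**Caching and routing.** Configurations lie in
$$\mathcal Y=\Big\{y\in[0,1]^{NJ}:\ \sum_n y_{nj}\le C_j\ \ \forall j\Big\}.$$
A request $r=(n,i)$ earns $\sum_jw_{nij}z_{nij}$, where $0\le z_{nij}\le\ell_{ij}y_{nj}$ and $\sum_jz_{nij}\le1$. Let $c(r)$ be the gradient of this function in $(y,z)$, so that $c_t=c(r_t)$. The vectors $c(r)$ have disjoint supports.

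Given $y$, the routing constraints separate across requests. One routing vector is therefore optimal for all requests and can be fixed together with $y$. As in [4], we work with the resulting utility $u_r(y)$. It is concave and piecewise linear, with values in $[0,\min\{1,\|c(r)\|\}]$. Its partial derivative in $y_{nj}$ lies in $[0,w_{nij}]$.

**Service sets.** For $r=(n,i)$, let $A_r(s)=\{j:\ell_{ij}w_{nij}>s\}$. Write $y_n(A)=\sum_{j\in A}y_{nj}$. Routing greedily by utility maximizes the flow from all the sets $A_r(s)$ at once. Hence
$$u_r(y)=\int_0^1\min\{1,y_n(A_r(s))\}\,ds=\sum_a\omega_{ra}\phi_a(y). \tag{2}$$
Here an *atom* $a=(n,A)$ consists of a file and one of its nonempty service sets, $\phi_a(y)=\min\{1,y_n(A)\}$, $\omega_{ra}\ge0$ and $\sum_a\omega_{ra}\le1$.

Let $\Delta$ be the largest number of atoms of one file that contain a given cache. For a single cache, $\Delta=1$. In general, $\Delta$ is at most $d$ times the largest number of locations that reach a cache.

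### B. Problem Statement

**Predictions.** Before choosing $y_t$, the policy sees a vector $\tilde c_t$ and a signal $h_t$ from a finite set $\mathcal H$. In the main example, $h_t$ is the predicted request, $\mathcal H=\mathcal R$ and $\tilde c_t=c(h_t)$. The signal could also be a list of recommendations.

A *channel* $W$ assigns a distribution $W_r$ on $\mathcal H$ to each request. A *model* $\mathcal W$ assigns a nonempty polytope $\mathcal W_r$ of such distributions to each request. We write $W\in\mathcal W$ if $W_r\in\mathcal W_r$ for all $r$, and we regard a channel as a model of singletons. The model $\mathcal W^\gamma$ enlarges each $\mathcal W_r$ by total variation distance $\gamma$.

Let $\mathcal G_t$ contain the history before slot $t$ together with $r_t$. The signals *obey* $\mathcal W$ in slot $t$ if the law of $h_t$ given $\mathcal G_t$ lies in $\mathcal W_{r_t}$. The adversary may choose this law anew in each slot. The policy's random draws in slot $t$ are independent of $(\mathcal G_t,h_t,\tilde c_t)$.

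A rule that guesses the requested file from the signal has *accuracy* $\rho$ if it succeeds with probability at least $\rho$ for every $r$ and every law in $\mathcal W_r$. A uniform guess always has accuracy $1/N$.

**Benchmark.** The regret is
$$R_T=\max_{y\in\mathcal Y}\sum_{t=1}^Tu_{r_t}(y)-\sum_{t=1}^Tu_{r_t}(y_t).$$
The regret on a subset of slots is defined in the same way. It is subadditive over disjoint subsets.

**Value of a signal.** If requests have distribution $p$ and the channel is $W$, the best expected utility in one slot is
$$\mathrm{Val}(p,W)=\sum_h\max_{y\in\mathcal Y}\sum_rp_rW_r(h)u_r(y).$$
For $0<\gamma\le\frac12$, put $M_\gamma(x,x')=\frac{x+x'}2+\gamma|x-x'|$. This function is convex and nondecreasing in both arguments.

**Definition.** A model $\mathcal W$ is *$\gamma$-decisive* if, for all $p$, all $y,y'\in\mathcal Y$ and all $W\in\mathcal W^\gamma$,
$$\mathrm{Val}(p,W)\ge\sum_rp_rM_\gamma\big(u_r(y),u_r(y')\big). \tag{3}$$
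It is *decisive* if this holds for some margin $\gamma>0$.

**Lemma 1.** *A model $\mathcal W$ is $\gamma$-decisive if and only if every pair $y,y'\in\mathcal Y$ has a response $\psi:\mathcal H\to\mathcal Y$ satisfying*
$$\mathbb E_{h\sim\nu}\,u_r(\psi(h))\ge M_\gamma\big(u_r(y),u_r(y')\big)\qquad\forall r,\ \forall\nu\in\mathcal W_r^\gamma. \tag{4}$$

*Proof.* The joint laws $Q_{rh}=p_rW_r(h)$ with $W\in\mathcal W^\gamma$ form a compact convex set. The function
$$\sum_{r,h}Q_{rh}\big[u_r(\psi(h))-M_\gamma(u_r(y),u_r(y'))\big]$$
is linear in $Q$, and concave and continuous in $\psi$. Condition (3) says that its $\min_Q\max_\psi$ is nonnegative. Condition (4) says the same of its $\max_\psi\min_Q$. The minimax theorem equates the two. ∎

## III. Optimistic Caching by Duels

Our policy alternates between two procedures. SAFE provides the worst-case guarantee, and DUEL exploits the signal.

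**Procedure SAFE.** Given $\tilde c_t$, let $e_r=\sqrt2\|c(r)-\tilde c_t\|$ and let $\hat r$ maximize $\|c(r)\|-e_r$. Put $\alpha=(1-e_{\hat r}/\|c(\hat r)\|)_+$, with $\alpha=0$ if $c(\hat r)=0$.

SAFE keeps a counter $\Gamma$, initially zero. With $\sigma_t=\Gamma/(JC)$, define
$$F_t(y)=\sum_{\text{earlier SAFE slots }s}u_{r_s}(y)+\frac{\sigma_t}2\big(JC-\|y\|^2\big).$$
SAFE plays a maximizer $y_t$ of $F_t+\alpha u_{\hat r}$ over $\mathcal Y$. It then adds $2\delta_t$ to $\Gamma$, where
$$\delta_t=\big[\max(F_t+u_{r_t})-\max F_t-u_{r_t}(y_t)\big]_+\le1.$$

**Procedure DUEL$(\gamma)$.** This procedure uses a model $\mathcal W$ and a guessing rule of accuracy $\rho$. Set
$$\lambda=16/\gamma,\qquad g=\Delta+2\ln(64d/\rho).$$
Each atom has a demand $S_a$, initially zero, which grows by $\omega_{r_ta}$ after slot $t$. Write $P_a=\min\{S_a,\lambda\}$ and $V_a=S_a-P_a$.

File $n$ is *admitted* to cache $j$ once $S_a\ge\lambda$ for some $a=(n,A)$ with $j\in A$. Unused space at cache $j$ has the *reserve price*
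$$\mu_j=\lambda g+\frac{\rho}{16dC}\sum_{a=(n,A):\,j\in A}P_a .$$

A *sample* is an optimizer $\xi=(y,v,b)$ of
$$\max\ \sum_a(V_a+\lambda Z_a)v_a+\sum_j(\mu_j+\lambda Z_j)b_j. \tag{5}$$
The constraints are $y\in\mathcal Y$, $y_{nj}=0$ for pairs not yet admitted, $0\le v_a\le\phi_a(y)$, and $b_j=C_j-\sum_ny_{nj}$. The variables $Z_a,Z_j$ are independent with density $e^{-|z|}/2$. Ties are broken by a fixed rule.

In each slot, DUEL does the following.

1. Draw two independent samples $\xi,\xi'$ with configurations $y,y'$.
2. Find a response $\psi$ satisfying (4). If none exists, use $\psi\equiv(y+y')/2$.
3. Guess a file from $h_t$. Form $y^{\rm p}$ from $(y+y')/2$ by giving this file the unused space of every cache, up to one full copy per cache.
4. Play $y_t=(\psi(h_t)+y^{\rm p})/2$.

**Learning the channel.** A *learning run* of DUEL$(\gamma)$ needs no model. It guesses files uniformly, so $\rho=1/N$. Let
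$$n_0=\big\lfloor2(|\mathcal H|+\ln(NI))/\gamma^2\big\rfloor.$$
The first $n_0$ occurrences of each request $r$ are *uncounted*: the run records their signals and leaves $S$ unchanged. Until these have occurred, $r$ imposes no constraint in (4). Afterwards, $\mathcal W_r$ is the total variation ball of radius $\gamma$ around the empirical distribution of the recorded signals. All other slots of any run are *counted*.

Define
$$\Lambda=JC\big(\Delta+\ln(d/\rho)\big),\qquad \Lambda'=JC\big(\Delta+\ln d+I|\mathcal H|+I\ln(NI)\big).$$

> **Algorithm DOC (Dueling Optimistic Caching).** For levels $k=1,2,\dots$:
>
> 1. Resume SAFE and continue it while $\Gamma<32\cdot2^k$.
> 2. Start a fresh learning run with parameter $\gamma_k'=\min\{\frac12,(480\Lambda'/2^k)^{1/2}\}$.
> 3. If a model was supplied, start a fresh run with that model and parameter $\gamma_k=\min\{\frac12,480\Lambda/2^k\}$.
>
> Each run in steps 2 and 3 continues until the regret on its own slots exceeds $2^k-1$.

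A slot requires a constant number of linear or convex quadratic programs. Their size is polynomial in $N,I,J,|\mathcal H|$ and the description of the model. In particular, (4) becomes a linear program after dualizing the minimum over $\nu$.

> **Theorem 1.** Algorithm DOC has the following guarantees for every $T$, where $O(\cdot)$ hides absolute constants.
>
> **(a)** For all requests, all predictions and every outcome of its randomization,
> $$R_T\le\tfrac94\sqrt{2+JC}\,\sqrt{E_T}.$$
> If every $\tilde c_t$ is of the form $c(r)$, this bound can be divided by $\sqrt2$.
>
> **(b)** If the signals obey an unknown $\gamma$-decisive channel, then
> $$\mathbb E R_T\le O(\Lambda'/\gamma^2).$$
>
> **(c)** If DOC is given a $\gamma$-decisive model and a guessing rule of accuracy $\rho$, then
> $$\mathbb E R_T\le O\!\left(\frac{JC\,(\Delta+\ln(d/\rho))}{\gamma}+D\right),$$
> where $D$ is the expected number of slots in which the signals do not obey the model.

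We first analyse the two procedures.

**Lemma 2.** *The regret on the slots of SAFE is at most $\Gamma$, and $\Gamma^2\le(8+4JC)E_T$. If every $\tilde c_t$ is of the form $c(r)$, then $\Gamma^2\le(4+2JC)E_T$.*

*Proof.* Since $\|y\|^2\le JC$ on $\mathcal Y$, the value $\max F$ dominates the benchmark. It starts at zero. In slot $t$, adding $u_{r_t}$ raises it by at most $u_{r_t}(y_t)+\delta_t$. Updating $\sigma$ raises it by at most a further $\delta_t$. Thus the regret is at most $\Gamma$.

Put $r=r_t$ and $L_t=\|c(r)-\alpha c(\hat r)\|$. The function $f=u_r-\alpha u_{\hat r}$ is $L_t$-Lipschitz. This is immediate if $\hat r=r$. Otherwise the two gradients are nonnegative, so almost everywhere
$$\|\nabla f\|^2\le\|c(r)\|^2+\alpha^2\|c(\hat r)\|^2=L_t^2.$$
Using $\max F_t\ge F_t(y_t)$ and the strong concavity of the function maximized by $y_t$, we get
$$\delta_t\le\max_y\Big\{f(y)-f(y_t)-\frac{\sigma_t}2\|y-y_t\|^2\Big\}.$$
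Hence $\sigma_t\delta_t\le L_t^2/2$. We also have $\delta_t\le L_t$. For $\hat r=r$ this follows from $0\le f\le L_t$, and otherwise from $\delta_t\le\max u_r\le L_t$. Therefore
$$\Gamma^2=\sum_t(4\delta_t^2+4JC\sigma_t\delta_t)\le(4+2JC)\sum_tL_t^2.$$

It remains to show that $L_t\le e_r$. This follows from the choice of $\hat r$ and $\alpha$ when $\alpha=0$ or $\hat r=r$. In the remaining case, orthogonality gives
$$\|c(r)\|+\|c(\hat r)\|\le\sqrt2\|c(r)-c(\hat r)\|\le e_r+e_{\hat r}.$$
So $L_t\le\|c(r)\|+\|c(\hat r)\|-e_{\hat r}\le e_r$. Finally, if $\tilde c_t=c(r')$ for some $r'$, then $\alpha c(\hat r)=\tilde c_t$ and $L_t=\|c_t-\tilde c_t\|$. ∎

Call a counted slot of DUEL *regular* if (4) is feasible for all pairs $y,y'$ and the law of $h_t$ given $\mathcal G_t$ lies in the current set $\mathcal W_{r_t}$. Regularity is determined by $\mathcal G_t$.

**Lemma 3.** *Condition on the history before a run of DUEL$(\gamma)$. With probability at least $7/8$, the regret on its counted slots is at all times at most $240\Lambda/\gamma+3D'$. Here $D'$ is the number of irregular counted slots so far, and $\Lambda$ uses the run's value of $\rho$.*

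*Proof.* Let $\Psi$ be the expected optimal value of (5) in the current state. Initially nothing is admitted, so $\Psi\le\lambda gJC$.

*Step 1: the potential dominates the benchmark.* Fix $y^\star\in\mathcal Y$ and set its coordinates that are not admitted to zero. This leaves $\phi_a$ unchanged whenever $V_a>0$. The noise has mean zero, and $\sum_a\phi_a(y^\star)\le\Delta JC$. Thus
$$\Psi\ge\sum_aV_a\phi_a(y^\star)\ge\sum_aS_a\phi_a(y^\star)-\lambda\Delta JC. \tag{6}$$
By (2), the last sum is the utility of $y^\star$ on the counted slots.

To bound the growth of $\Psi$ in a slot, we first update $(V,\mu)$ and then admit new pairs one at a time.

*Step 2: updating the coefficients.* Let $\dot V_a,\dot P_a$ be the increments in slot $t$, so that $\dot V_a+\dot P_a=\omega_{r_ta}$. Define
$$U(\xi)=\sum_a\dot V_av_a,\qquad B(\xi)=\sum_{a=(n,A)}\dot P_a\frac{b(A)}{dC},$$
where $b(A)=\sum_{j\in A}b_j$. Both functions take values in $[0,1]$.

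Write $U,B$ and $U',B'$ for their values at the two samples. With $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$, put
$$\bar U=\mathbb E_tU,\qquad\bar B=\mathbb E_tB,\qquad m=\mathbb E_t|U-U'|.$$
Jensen's inequality gives $\mathbb E_t|U-\bar U|\le m$.

Let $\xi^+$ be a sample with the new coefficients and the old admitted set. The update raises $\Psi$ by at most $\mathbb E_t[U(\xi^+)+\frac\rho{16}B(\xi^+)]$.

The vector $(V,\mu)$ moves by at most $1$ in $\ell_1$. By the form of the Laplace density, the law of $\xi^+$ has density between $e^{-1/\lambda}$ and $e^{1/\lambda}$ relative to that of $\xi$. This density is within $2/\lambda$ of $1$ and is at most $2$. The increase of $\Psi$ is therefore at most
$$\bar U+\frac{2m}\lambda+\frac\rho8\bar B. \tag{7}$$

*Step 3: admissions cost at most $\lambda JC$ in total.* Suppose $n$ is the $l$-th file admitted to cache $j$. Each of these $l$ files has an atom containing $j$ with $P_a=\lambda$. Hence
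$$\mu_j\ge\lambda\Big(g+\frac{\rho l}{16dC}\Big).$$
Let $\mathcal A$ be the set of at most $\Delta$ atoms of $n$ that contain $j$. All of them had $S_a<\lambda$ before this slot, so $\sum_{a\in\mathcal A}V_a\le1\le\lambda$.

Take an optimizer after the admission and let $x=y_{nj}\le1$. Set $y_{nj}$ to zero, add $x$ to $b_j$, and replace $v_a$ by $(v_a-x)_+$ for $a\in\mathcal A$. The resulting point was feasible before the admission. So the admission raises the optimum by at most
$$\lambda\Big(\zeta-g-\frac{\rho l}{16dC}\Big)_+,\qquad \zeta=1+\sum_{a\in\mathcal A}(Z_a)_+-Z_j.$$
We have $z_+\le\frac2ee^{z/2}$, $\mathbb Ee^{(Z_a)_+/2}=\frac32\le e^{1/2}$ and $\mathbb Ee^{-Z_j/2}=\frac43$. Thus all admissions to cache $j$ together raise $\Psi$ by at most
$$\sum_{l\ge1}2\lambda e^{(\Delta-g)/2}e^{-\rho l/(32dC)}\le2\lambda\cdot\frac\rho{64d}\cdot\frac{32dC}\rho=\lambda C.$$

*Step 4: the utility collected.* Let $\chi$ indicate a correct guess of the file. Every atom satisfies $\phi_a(y^{\rm p})\ge(v_a+v_a')/2$. An atom $a=(n,A)$ of the guessed file also satisfies
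$$\phi_a(y^{\rm p})\ge\min\Big\{1,\frac{b(A)+b'(A)}2\Big\}\ge\frac{b(A)+b'(A)}{2dC}.$$
By (2), $u_{r_t}(y^{\rm p})\ge(U+U')/2+\chi(B+B')/2$.

Put $G(h)=u_{r_t}(\psi(h))-(U+U')/2\in[-1,1]$. Concavity gives $u_{r_t}(y_t)\ge\bar U+Y_t$, where
$$Y_t=\frac{U+U'}2-\bar U+\frac{G(h_t)}2+\chi\frac{B+B'}4,\qquad |Y_t|\le2.$$
Combining this with (6), (7) and Step 3, the regret on the counted slots is at most
$$\lambda JC(g+\Delta+1)+\sum_tX_t,\qquad X_t=\frac{2m}\lambda+\frac\rho8\bar B-Y_t\le3. \tag{8}$$

*Step 5: regular slots.* Fix the two samples in a regular slot, and let $\nu$ be the conditional law of $h_t$. We have $U\le u_{r_t}(y)$ and $U'\le u_{r_t}(y')$. So (4) and the monotonicity of $M_\gamma$ give
$$\mathbb E_{\nu'}G\ge\gamma|U-U'|\qquad\forall\nu'\in\mathcal W^\gamma_{r_t}.$$
This applies to $\nu$ itself. It also applies to $(1-\gamma)\nu$ plus mass $\gamma$ at a minimizer of $G$, which yields $-\min G\le\frac{1-\gamma}\gamma\mathbb E_\nu G$. Since $|G|=G+2(-G)_+$, it follows that $\mathbb E_\nu|G|\le\frac2\gamma\mathbb E_\nu G$.

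Now average over the samples. Let $\bar G=\mathbb E_tG(h_t)\ge\gamma m$ and $\rho_t=\mathbb E_t\chi\ge\rho$. Given $\mathcal G_t$, the guess is independent of the samples, so
$$s:=\mathbb E_tY_t=(\bar G+\rho_t\bar B)/2\ge0.$$
With $\lambda=16/\gamma$ we obtain
$$\frac{2m}\lambda+\frac\rho8\bar B\le\frac s4. \tag{9}$$
We also obtain
$$\mathbb E_tY_t^2\le2\mathbb E_t|Y_t|\le2\Big(m+\frac{\bar G}\gamma+\frac{\rho_t\bar B}2\Big)\le\frac{8s}\gamma=\frac{\lambda s}2.$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives
$$\mathbb E_te^{X_t/\lambda}\le\exp\Big(\frac s{4\lambda}-\frac s\lambda+\frac s{2\lambda}\Big)\le1.$$

Thus $\exp(\sum_{t\text{ regular}}X_t/\lambda)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that it ever reaches $e^3$ is at most $e^{-3}<1/8$. Outside this event, (8) is always at most
$$\lambda JC(g+\Delta+4)+3D'\le15\lambda\Lambda+3D'=240\Lambda/\gamma+3D'.\qquad∎$$

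*Proof of Theorem 1.* **(a)** Regret grows by at most $1$ per slot, so a run at level $k$ has regret at most $2^k$. If the latest run began at level $k$, all runs together have regret at most $4\cdot2^k\le\Gamma/8$. By subadditivity, $R_T\le\frac98\Gamma$, and Lemma 2 gives (a).

Let $K\le T$ be the level in force at slot $T$. Then $\Gamma\le32\cdot2^K+2$, so $R_T\le38\cdot2^K$. For (b) and (c) it therefore suffices to bound $\mathbb E2^K$. Put $q_k=\Pr(K\ge k)$.

**(c)** Let $k_0$ be the least integer with $2^{k_0}\ge480\Lambda/\gamma$. For $k\ge k_0$ we have $\gamma_k\le\gamma$, so (4) is feasible by Lemma 1.

Let $D_k$ count the slots of level $k$, up to time $T$, that do not obey the model. On the event of Lemma 3, the run in step 3 has regret at most $2^{k-1}+3D_k$. It can then end only if $D_k\ge2^k/12$. By Markov's inequality,
$$q_{k+1}\le q_k/4+12\cdot2^{-k}\,\mathbb ED_k. \tag{10}$$
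Multiply by $2^{k+1}$ and sum over $k\ge k_0$. Since $\sum_k\mathbb ED_k\le D$, we get $\sum_{k>k_0}2^kq_k\le2^{k_0}+48D$. Hence $\mathbb E2^K\le2^{k_0+1}+48D$, which proves (c).

**(b)** Let $W$ be the channel, and now let $k_0$ be the least integer with $2^{k_0}\ge9\cdot480\Lambda'/\gamma^2$. Fix $k\ge k_0$ and write $\gamma'=\gamma_k'\le\gamma/3$.

Each signal recorded for $r$ has law $W_r$ given the past. Apply the Azuma–Hoeffding inequality to each request and each subset of $\mathcal H$. The probability that some completed estimate is farther than $\gamma'$ from its row is at most
$$NI\,2^{|\mathcal H|}e^{-2n_0\gamma'^2}<1/8.$$
Otherwise $W_r\in\mathcal W_r$ and $\mathcal W_r^{\gamma'}\subseteq\{W_r\}^{\gamma}$ for every estimated row. By Lemma 1, every counted slot is then regular.

The uncounted slots add at most $n_0\max_y\sum_ru_r(y)\le n_0IJC\le2\Lambda'/\gamma'^2$ to the regret. The learning run has $\Lambda\le\Lambda'$. So, with probability at least $3/4$, its regret never exceeds
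$$240\Lambda'/\gamma'+2\Lambda'/\gamma'^2\le240\Lambda'/\gamma'^2=2^{k-1},$$
and the run never ends. Thus (10) holds without its last term, and $\mathbb E2^K\le2^{k_0+1}$. ∎

**Discussion.** Since $JC\ge1$, the constant in (a) is smaller than that in (1). When predictions name a request, it is also smaller than the constant of [2]. The proofs in [1], [2] bound the $\ell_1$ distance between routing vectors by $2$, although the feasible set allows one unit of routing for every pair $(n,i)$. For this reason we proved (a) directly in the caching variables.

The policy is told neither $\gamma$ nor $T$, and (a) holds even if the supplied model is wrong. The library size is absent from (c), for fixed $\rho$, because of Step 3. Each admission raises the reserve price and makes later admissions cheaper, while prefetching into unused space pays for the higher price.

## IV. Decisive Predictors

We now verify (3) for broad classes of predictors.

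> **Proposition 1.** Suppose that the channel matrix $W$ has a right inverse $\Theta$, and let $\kappa=\max_h\sum_r|\Theta_{hr}|$. Then $W$ is $1/(4\kappa)$-decisive on every network.

*Proof.* Note that $\kappa\ge1$. Given $y,y'$, let $s_r=\operatorname{sign}(u_r(y)-u_r(y'))$ and $\tau=\Theta s/\kappa$. Then $|\tau(h)|\le1$ and $\mathbb E_{W_r}\tau=s_r/\kappa$. Take
$$\psi(h)=\frac{1+\tau(h)}2\,y+\frac{1-\tau(h)}2\,y'.$$
Changing the law by $\gamma$ in total variation changes the mean of $\tau$ by at most $2\gamma$. By concavity, the left side of (4) is at least
$$\frac{u_r(y)+u_r(y')}2+\frac12\Big(\frac1\kappa-2\gamma\Big)|u_r(y)-u_r(y')|.$$
This gives (4) for $\gamma=1/(4\kappa)$. ∎

Call a network *isolated* if it consists of $J$ disjoint location–cache pairs, with unit utilities and integer capacity $C<N$. On such networks the margin has an explicit form.

> **Proposition 2.** On an isolated network, let $\beta$ be the smallest total variation distance between $\mathcal W_{(n,i)}$ and $\mathcal W_{(n',i)}$ over all $i$ and $n\ne n'$. If $\beta>0$, the model is $\beta/8$-decisive. It is not $\gamma$-decisive for any positive $\gamma\ge\beta$.

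*Proof.* The utilities are linear, and $M_\gamma$ is convex and monotone. It therefore suffices to check (3) for integral $y,y'$ that fill every cache.

In each cache, keep the files common to $y$ and $y'$. Match the files stored only by $y$ with those stored only by $y'$. For a matched pair $n,n'$, the minimax theorem gives $f:\mathcal H\to[0,1]$ and $x\in[0,1-\beta]$ such that $\mathbb Ef\ge x+\beta$ on $\mathcal W_{(n,i)}$ and $\mathbb Ef\le x$ on $\mathcal W_{(n',i)}$.

Put $\tau=f-x-\beta/2$, and store fractions $(1+\tau)/2$ of $n$ and $(1-\tau)/2$ of $n'$. Under $\mathcal W^\gamma$, either request earns at least $\frac12+\frac12(\beta/2-2\gamma)$ in expectation. This equals $\frac12+\gamma$ for $\gamma=\beta/8$, as required.

If $\gamma\ge\beta$, then $\mathcal W^\gamma$ contains a channel in which two files at one location have the same row $\nu$, and $C-1$ other files there have rows at least $\gamma\nu$. Request only these files, with weights $1,1,1/\gamma,\dots,1/\gamma$. For every signal it is optimal to store the $C-1$ heavier files and either of the first two. These two configurations violate (3). ∎

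**Discussion.** Let the signal be the predicted request.

- *Unknown predictors.* Singular matrices form a null set among confusion matrices. By Theorem 1(b), DOC has bounded regret for almost every predictor, on every network. This includes the predictor that always names a uniformly random *wrong* request.
- *Low accuracy.* Suppose the predictor reports the request with probability $\rho>0$ and otherwise draws from a fixed distribution $\nu$. Then $W^{-1}=(\mathrm{Id}-(1-\rho)\mathbf 1\nu^\top)/\rho$, so $\kappa\le2/\rho$. Given this model, DOC has regret $O(JC(\Delta+\ln(d/\rho))/\rho)$, independently of both $T$ and $N$.
- *Adversarial errors.* On an isolated network, suppose only that the true request is more likely to be named than any other single request, by a known margin $\beta$. Proposition 2 gives regret $O(JC\ln(e/\beta)/\beta)$, however the errors vary over time.

All these statements concern the law of the signal *given the request*. It is not enough that users often follow recommendations. For example, a recommender that always names one very popular file produces a constant signal.

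## V. When Bounded Regret Is Possible

Call a channel $W$ *blind* if there are $p,y,y'$ such that
$$\mathrm{Val}(p,W)=\sum_rp_ru_r(y)=\sum_rp_ru_r(y')$$
and $u_r(y)\ne u_r(y')$ for some $r$ with $p_r>0$. In words, two different configurations are tied for best and the signal has no value.

> **Theorem 2.** Fix a network and a model $\mathcal W$.
>
> **(i)** If $\mathcal W$ contains a blind channel, the minimax expected regret under $\mathcal W$ is $\Theta(\sqrt T)$.
>
> **(ii)** Otherwise, some policy has expected regret bounded above uniformly in $T$.
>
> **(iii)** If some policy has bounded expected regret under $\mathcal W^\varepsilon$ for some $\varepsilon>0$, then $\mathcal W$ is decisive.

*Proof.* **(i)** Draw the requests independently from $p$ and the signals from the blind channel. Every policy earns at most $\mathrm{Val}(p,W)$ per slot in expectation. The benchmark is at least the better of $y$ and $y'$, so
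$$\mathbb ER_T\ge\frac12\,\mathbb E\Big|\sum_{t=1}^T\big(u_{r_t}(y)-u_{r_t}(y')\big)\Big|.$$
The summands are independent and identically distributed, with mean zero and positive variance. The central limit theorem gives $\Omega(\sqrt T)$. Theorem 1(a) with $\tilde c_t=0$ gives $O(\sqrt T)$.

**(ii)** We first show that (3) holds for all $W\in\mathcal W$ with some $\gamma>0$. The set
$$\mathcal U=\{v\in\mathbb R_+^{\mathcal R}:\ \exists y\in\mathcal Y\text{ with }v_r\le u_r(y)\ \forall r\}$$
is a polytope. By convexity of $M_\gamma$, it suffices to prove (3) with the two utility vectors replaced by vertices $v,v'$ of $\mathcal U$. The inequality is trivial when $\sum_rp_r|v_r-v_r'|=0$.

Fix vertices $v\ne v'$. Let each row $Q_{r\cdot}$ range over the cone generated by $\mathcal W_r$, and put $p_r=\sum_hQ_{rh}$. Minimize
$$\sum_h\max_{x\in\mathcal U}\sum_rQ_{rh}x_r-\sum_rp_r\frac{v_r+v_r'}2\quad\text{subject to}\quad\sum_rp_r|v_r-v_r'|=1.$$
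This is a feasible linear program with a nonnegative objective, so its minimum is attained.

Suppose the minimum is zero. Normalizing a minimizer gives $p$ and $W\in\mathcal W$ with $\mathrm{Val}(p,W)=p^\top v=p^\top v'$. Take configurations whose utilities dominate $v$ and $v'$. By optimality, their utilities equal $v$ and $v'$ on the support of $p$. Then $W$ is blind, a contradiction. We may therefore take $\gamma$ to be the least of these finitely many minima, capped at $1/2$.

Now run DUEL$(\gamma)$ forever with uniform guesses, using $\mathcal W_r$ in place of $\mathcal W_r^\gamma$ in (4). Responses exist by the proof of Lemma 1. Inequalities (8) and (9) did not use the enlargement. They give $\mathbb E_tX_t\le0$, and hence $\mathbb ER_T\le240\Lambda/\gamma$.

**(iii)** The model $\mathcal W^\varepsilon$ is polyhedral, and by (i) it contains no blind channel. The argument in (ii) gives (3) on $\mathcal W^\varepsilon$ for some $\gamma>0$. Thus $\mathcal W$ is $\min\{\gamma,\varepsilon\}$-decisive. ∎

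Finally, the product of capacity, logarithm and inverse margin in Theorem 1(c) is necessary in the worst case.

> **Theorem 3.** There is an absolute constant $\kappa_0>0$ with the following property. Consider an isolated network with $N=kC$ for an integer $k\ge2$. For every sufficiently small $\gamma$, there are a $\gamma$-decisive channel, a request distribution and a horizon $T$ for which every policy has
> $$\mathbb ER_T\ge\kappa_0\,JC\ln(N/C)/\gamma.$$

*Proof.* Let $\mathcal H=\{-1,1\}^{\mathcal R}$ and $W_r(h)=(1+16\gamma h_r)2^{-|\mathcal R|}$. Any two rows are at total variation distance $8\gamma$, so $W$ is $\gamma$-decisive by Proposition 2.

Draw $T=mJN$ independent uniform requests. Since $W_r(h)\le(1+16\gamma)2^{-|\mathcal R|}$, every policy earns at most $(1+16\gamma)JCm$ in expectation.

At each location, split the library into $C$ groups of $k$ files. The benchmark can store the most requested file of each group. As $m\to\infty$, the centred request counts divided by $\sqrt m$ converge in law to independent standard Gaussians minus their average. Their second moments are bounded, so the expected group maxima converge as well.

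The expected maximum of $k$ standard Gaussians is of order $\sqrt{\ln k}$. Hence, for an absolute $\kappa_1>0$ and all large $m$,
$$\mathbb ER_T\ge JC\big(\kappa_1\sqrt{m\ln k}-16\gamma m\big).$$
Take $m=\lfloor\kappa_1^2\ln k/(32\gamma)^2\rfloor$, which is large when $\gamma$ is small. ∎

**Discussion.** When $N\ge C^2$, Theorem 3 matches Theorem 1(c) with $\rho=1/N$ up to an absolute constant. Theorems 1(b) and 2(iii) show that DOC, without knowing the channel, has bounded regret whenever any policy achieves this on a neighbourhood of that channel. The lower bound of [3] corresponds to the blind case: its requests are uniform and its predictions are independent of them.

## VI. Conclusions

The bound $\sqrt{JC\,E_T}$ can be retained on every sample path while the expected regret stays bounded for almost every noisy predictor. On any bipartite network, $\sqrt T$ regret is forced exactly when the predictor can be useless at a tie between configurations.

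We have not optimized the absolute constants in Theorem 1(b) and (c), which are large, and we have treated only fixed utilities. We do not know whether the dependence on $\Delta$ in (c), or on $|\mathcal H|$ and $\gamma$ in (b), is optimal.
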